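# One Earlier Loss: Tight Query Bounds for Hard-Threshold Curricula With and Without Loss History

Claude

*Autonomous unpublished manuscript*

## Abstract

MentorNet trains a student network with example weights that a mentor computes from each example's label and recent losses. Its optimizer, SPADE, comes with a convergence statement but no rate, and the analysis does not say what the loss history is worth. We determine how fast the underlying objective can be optimized by any randomized first-order method. We consider Lipschitz, smooth, nonconvex losses in unrestricted dimension, and a separable convex data regularizer whose weighting scheme has a jump, as in hard self-paced learning. The goal is a gradient of norm at most $\epsilon$ together with weights whose objective value is within $\delta$ of optimal.

For $\epsilon^2\le\delta\le\epsilon$, the worst-case number of queries is $\Theta(\epsilon^{-3}\delta^{-1/2})$ if the weights must be a function of the current loss and label, however that function is chosen. If the mentor may read the loss at one earlier checkpoint, the number is $\Theta(\epsilon^{-2}\delta^{-1})$, and no richer mentor does better. At $\delta=\epsilon$ the two rates are $\epsilon^{-7/2}$ and $\epsilon^{-3}$. With exactly optimal weights the rate is $\Theta(\epsilon^{-4})$, which SPADE with fixed weight decay attains.

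## 1. Introduction

Example weighting is a common defense against corrupted labels. Jiang *et al.* [9] formulate it as a joint minimization over model parameters $w$ and example weights $v$, with a *data regularizer* $G$ on the weights. Their algorithm, SPADE, computes the weights inside each mini-batch and then takes a stochastic gradient step. The weights can come from a closed formula in the current loss, or from a network, MentorNet, that also reads earlier losses. Their Theorem 1 states convergence to a stationary point, without a rate.

How far can this guarantee be improved? For unweighted smooth losses, variance reduction lowers the cost of finding an $\epsilon$-stationary point from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$ queries [7, 8]. It relies on each example's gradient changing slowly, which fails when its weight can jump. There are two natural repairs. One can soften the weighting scheme, or one can let the weights lag behind the model. Both make the weights suboptimal, say by $\delta$ in objective value.

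We find the optimal cost of each repair, and they differ polynomially (Table 1). Thus loss history has a provable role in optimization, apart from any role in detecting wrong labels.

| Weight tolerance | Current loss and label | One earlier loss | Arbitrary weights |
|---|---|---|---|
| $0\le\delta\le\epsilon^2$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| $\epsilon^2\le\delta\le\epsilon$ | $\epsilon^{-3}\delta^{-1/2}$ | $\epsilon^{-2}\delta^{-1}$ | $\epsilon^{-2}\delta^{-1}$ |
| $\delta=\epsilon$ | $\epsilon^{-7/2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |

Table 1: Worst-case query complexity in the model of Section 3, for small $\epsilon$ and a regularizer with a jump. Every entry is tight up to constants that depend only on $G$.

For Lipschitz, smooth losses and separable convex regularizers, we make three contributions:

- When the weighting scheme has a jump, we prove a lower bound against all mentors that read only the current loss and label. The mentor may be discontinuous and may be chosen with full knowledge of the instance.
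- In the same setting, we show that one earlier loss beats this bound when $\epsilon^2\ll\delta\le\epsilon$, and that arbitrary weights give no further gain.
- For exact weights, we show that the $\epsilon^{-4}$ rate is optimal if and only if the weighting scheme has a jump.

## 2. Related Work

Hard self-paced weights are due to Kumar *et al.* [10]. Meng *et al.* [12] and Fan *et al.* [6] studied the robust objective obtained by minimizing out the weights. Chang *et al.* [5] and Jiang *et al.* [9] used prediction or loss histories to set weights.

The closest algorithmic work is by Aravkin and Davis [2]. They apply variance reduction to the same kind of joint objective and refresh stored weights at random times. On $n$ examples they need $O(n+n^{2/3}\epsilon^{-2})$ gradients to make a proximal residual at most $\epsilon$. Our checkpoint method combines their random refresh with the PAGE estimator [11]. Our analysis of softened weights uses the observation of Allen-Zhu and Yuan [1] that variance reduction benefits from unequal upper and lower curvature. The upper bounds therefore build on known ideas, and our main contribution is the matching lower bounds.

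Carmon *et al.* [4] introduced the hidden chains and clipped inputs used in nonconvex lower bounds. Arjevani *et al.* [3] proved $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Peng *et al.* [13] obtained tight finite-sum bounds when each component is smooth. Our keys, which are spread thinly over the examples, are in the spirit of their construction.

These results do not yield Table 1. Our losses are regular enough that the unweighted problem costs only $O(\epsilon^{-3})$, so all further difficulty must come from the weights. Moreover, the solver chooses the weights. A hard instance must therefore defeat every permitted mentor at once.

## 3. Model

An example $\xi\sim\mathcal P$ has a label $y(\xi)$ and an integrable loss $\ell(w;\xi)\ge0$, where $w\in\mathbb R^d$. A training set corresponds to a uniform distribution on finitely many examples. Fix a continuous convex function $G:[0,1]\to\mathbb R$. For measurable weights $v(\xi)\in[0,1]$, let

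$$
F(w,v)=\mathbf E_\xi\big[v(\xi)\ell(w;\xi)+G(v(\xi))\big]+\tfrac\theta2\|w\|^2. \tag{1}
$$

This is the objective of [9] with a separable regularizer and the usual squared weight decay. Define

$$
h(l)=\min_{u\in[0,1]}\{ul+G(u)\},\qquad \Phi(w)=\min_vF(w,v),\qquad \mathrm{Gap}(w,v)=F(w,v)-\Phi(w).
$$

The function $h$ is concave and 1-Lipschitz, and $\Phi(w)=\mathbf E\,h(\ell(w;\xi))+\frac\theta2\|w\|^2$.

An instance is *admissible* if every $\ell(\cdot;\xi)$ is 1-Lipschitz with a 1-Lipschitz gradient, $\theta\in[0,1]$, and $\Phi(0)-\inf\Phi\le1$. The dimension is unrestricted. An algorithm knows $G,\theta,\mathcal P$ and the labels. A *query* selects any $(w,\xi)$ and receives $\ell(w;\xi)$ and $\nabla\ell(w;\xi)$.

**Stationarity.** A pair $(w,v)$ is *$(\epsilon,\delta)$-stationary* if

$$
\|\nabla_wF(w,v)\|\le\epsilon\quad\text{and}\quad\mathrm{Gap}(w,v)\le\delta .
$$

We use the gap because the weights are constrained, so $\nabla_vF$ need not vanish at a minimizer. For the hard regularizer $G(u)=-\lambda u$, the objective is linear in $v$ and the gap is the standard Frank–Wolfe stationarity measure. The choice $\delta=\epsilon$ then treats the two blocks alike. The choice $\delta=0$ is the exact weight update in Eq. (4) of [9]. Throughout, $\bar\delta=\max\{\delta,\epsilon^2\}$.

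**Mentors.** Weights are *memoryless at $w$* if $v(\xi)=g(\ell(w;\xi),y(\xi))$ for some Borel function $g$. Since $g$ is arbitrary, it can incorporate the epoch, a moving loss percentile, or any other statistic shared by all examples. *Checkpoint weights* have the form $v(\xi)=g(\ell(w';\xi))$, where $w'$ is a single stored iterate. Neither kind needs per-example storage.

**Jumps.** We say that $G$ *has a jump* if, for some $\lambda>0$, the minimizers of $u\lambda+G(u)$ form an interval $[v_-,v_+]$ of length $\omega>0$. The hard regularizer has $[v_-,v_+]=[0,1]$.

## 4. The Algorithm

For $\tau\ge0$, let $g_\tau(l)$ be the smallest minimizer of $ul+G(u)+\tau u^2/2$ over $[0,1]$. Write $v[w]$ for the weights $\xi\mapsto g_\tau(\ell(w;\xi))$. Algorithm 1 has a memoryless mode and a checkpoint mode. All of its averages use fresh independent examples, and each example costs at most three queries.

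> **Algorithm 1.** Input: $S,\tau,p,b$ and a mode.
>
> 1. Set $w_0=0$ and $v_0=v[w_0]$. Let $a_0$ be the average of $v_0\nabla\ell(w_0)$ over $S$ examples.
> 2. For $t=0,\dots,S-1$, set $w_{t+1}=w_t-\frac14(a_t+\theta w_t)$ and do one of the following.
>    - With probability $p$, set $v_{t+1}=v[w_{t+1}]$. Let $a_{t+1}$ be the average of $v_{t+1}\nabla\ell(w_{t+1})$ over $S$ examples.
>    - Otherwise, set $v_{t+1}=v[w_{t+1}]$ in memoryless mode and $v_{t+1}=v_t$ in checkpoint mode. Let $a_{t+1}$ be $a_t$ plus the average of $v_{t+1}\nabla\ell(w_{t+1})-v_t\nabla\ell(w_t)$ over $b$ examples.
> 3. Return $(w_t,v_t)$ for a uniformly random $t\in\{0,\dots,S-1\}$.

With $p=1$ and $\tau=0$, this is SPADE with exact weights, batch size $S$, a constant step and fixed weight decay.

**Theorem 1.** *Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon$. With suitable parameters, Algorithm 1 finds an $(\epsilon,\delta)$-stationary pair of every admissible instance with probability at least $2/3$, using*

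*(a) $O(\epsilon^{-2}\bar\delta^{-1})$ queries and checkpoint weights, or*

*(b) $O(\epsilon^{-3}\bar\delta^{-1/2})$ queries and memoryless weights.*

*The constants are absolute. For $\delta\le\epsilon^2$, the choice $p=1$, $\tau=0$ suffices.*

## 5. Lower Bounds

### 5.1. Main results

**Theorem 2.** *Suppose that $G$ has a jump. There is $c>0$, depending only on $G$, such that the following holds for $0<\epsilon\le c$, $0\le\delta\le\epsilon$, and every randomized algorithm that outputs a point $w$.*

*(a) If it makes at most $c\,\epsilon^{-2}\bar\delta^{-1}$ queries, then on some admissible instance, with probability at least $2/3$, no weights $v$ make $(w,v)$ an $(\epsilon,\delta)$-stationary pair.*

*(b) If it makes at most $c\,\epsilon^{-3}\bar\delta^{-1/2}$ queries, then on some admissible instance, with probability at least $2/3$, no memoryless weights do so.*

The algorithm itself may use unlimited memory, and it receives the best mentor for its output free of charge. Part (b) restricts only what that mentor reads.

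The hard instances have a continuum of examples. On a finite training set, an arbitrary $g$ could identify an example from the digits of its loss. A bound on total variation is enough to recover the result.

**Corollary 3.** *Theorem 2(a) holds on training sets of size $O(\epsilon^{-2})$. Theorem 2(b) holds on training sets of size $O((1+M)\epsilon^{-3}\bar\delta^{1/2})$ for mentors such that every $g(\cdot,y)$ has total variation at most $M$. Monotone mentors are covered by $M=1$.*

The jump assumption cannot be dropped.

**Corollary 4.** *Let $Q(\epsilon)$ be the number of queries needed to find an $(\epsilon,0)$-stationary pair with probability $2/3$ on all admissible instances. Then $Q(\epsilon)=\Theta(\epsilon^{-4})$ if $G$ has a jump, and $Q(\epsilon)=o(\epsilon^{-4})$ otherwise.*

### 5.2. The hard instance

The instance has $T$ stages. Each has a secret key of $n\asymp\epsilon^{-2}$ signs, and a query reveals at most one sign of the current key. Once the model matches that key, a switch turns on and exposes the next one.

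Each sign is stored in a *wheel*: a circle of examples whose losses, relative to $\lambda$, are the projections of a planar vector $Z_i$. The sign changes by rotating $Z_i$, which leaves the distribution of losses unchanged. Memoryless weights are symmetric about $Z_i$, so they cannot resist this rotation. Lagging weights can resist it and create a stationary point. This is the source of the separation.

**Constants.** Call a function on $\mathbb R$ a *step* if it is smooth, nonnegative and nondecreasing, and its derivative has compact support. Fix a step $\Gamma$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Fix a step $\psi$ with $\psi'\ge3$ on $[-1,2]$. Put

$$
\eta=\frac\omega{32},\qquad K=2+\frac{4\|\psi\|_\infty\|\Gamma'\|_\infty}{v_+\eta^2},\qquad \mu=\frac{16K}\omega,\qquad B_0=\frac{200\mu^2}\omega .
$$

Fix a step $\Lambda$ that vanishes on $(-\infty,1]$ and has $\Lambda'\ge5+\pi B_0\|\Gamma'\|_\infty$ on $[2,3]$. Put

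$$
R=1+\tfrac2{v_+}\big(\|\psi'\|_\infty+\|\Lambda'\|_\infty\big)+\pi B_0\|\Gamma'\|_\infty .
$$

All of these depend only on $G$, as does a small constant $c_0\in(0,1]$ chosen in Lemma 1.

For $a>0$, define the clip $\rho_a(x)=a\,\chi(\|x\|/a)\,x/\|x\|$, with $\rho_a(0)=0$. Here $\chi$ is smooth, $\chi(t)=t$ on $[0,1]$, $0\le\chi'\le1$, and $\chi$ is constant on $[2,\infty)$. The clip is the identity on the ball of radius $a$. In every dimension, its norm is at most $2a$, its Jacobian has norm at most $1$, and its second derivative has norm $O(1/a)$.

**Scales.** Given $r\in(0,1]$ and $B\ge B_0$, set

$$
A=2\epsilon r,\qquad\theta=\epsilon/r,\qquad n=\lfloor c_0^2/\epsilon^2\rfloor,\qquad T=\lfloor c_0/A\rfloor .
$$

We will choose $r$ and $B$ so that

$$
50\,\delta/\omega\le AB\le c_0r^2. \tag{2}
$$

**Secrets.** Draw $k_1,u_1,\dots,k_T,u_T$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Write $\sigma_{ti}=\sqrt n\,k_{ti}$ and $\alpha_{ti}=\arccos\sigma_{ti}\in\{0,\pi\}$. The keys $k_t$ are *separated* if $|\langle k_t,k_j\rangle|\le\eta^2/2$ whenever $t\ne j$.

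**Losses.** Write $w=rW$ and $W=(x,z_1,\dots,z_T)$, with every block in $\mathbb R^n$. Let $e(\phi)=(\cos\phi,\sin\phi)$. Define the gates $\kappa_t$, switches $s_t$ and wheel vectors $Z_i$ by

$$
\begin{aligned}
\bar x&=\rho_{2\mu}(x),\qquad \kappa_t=\Gamma\big(\langle k_t,\bar x\rangle/K\big),\qquad s_t=\langle u_t,\rho_R(z_t)\rangle,\\
\beta_i&=\sum_{t=1}^T\alpha_{ti}\big(1-\Gamma(s_t)\big)\prod_{j<t}\Gamma(s_j),\\
X_i&=\mu\sqrt n\,[\rho_{2\mu/r}(x)]_i,\qquad Z_i=B\,e(\beta_i)+(X_i,0),\\
H&=\frac2{v_+}\sum_{t=1}^T\big[\kappa_t\psi(s_t)+\Lambda(s_t)\big].
\end{aligned}
$$

With probability $1/2$, the example is an *anchor* $\circ$ with label $0$. Otherwise it is a uniform pair $(i,\phi)\in\{1,\dots,n\}\times[0,2\pi)$ with label $i$. The losses are

$$
\ell(w;\circ)=\lambda/2-AH,\qquad \ell(w;i,\phi)=\lambda+A\langle Z_i,e(\phi)\rangle. \tag{3}
$$

Merging labels only weakens a memoryless mentor, so the bounds also hold with two classes.

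## 6. Conclusion

For smooth losses and weighting schemes with a jump, we determined the query complexity of the MentorNet objective at every weight tolerance $\delta\le\epsilon$. With exact weights, the rate of SPADE cannot be improved. With $\delta=\epsilon$, the best function of the current loss and label improves it to $\epsilon^{-7/2}$, and one earlier loss gives the optimal $\epsilon^{-3}$. These are worst-case optimization results for general smooth students, and they make no claim about test accuracy. The exact rates for individual continuous weighting schemes remain open.

## Proof of Theorem 1

Take $S=\lceil160/\epsilon^2\rceil$ and $\tau\le1$. Let $F_\tau=F+\frac\tau2\mathbf E_\xi v^2$, and write

$$
d_t=w_{t+1}-w_t,\qquad \nabla_t=\nabla_wF(w_t,v_t),\qquad E_t=\mathbf E\|a_t+\theta w_t-\nabla_t\|^2 .
$$

Let $U_t=F_\tau(w_{t+1},v_t)-F_\tau(w_{t+1},v_{t+1})\ge0$ be the gain from the weight update. Put $V_t=\mathbf E_\xi(v_{t+1}-v_t)^2$ in memoryless mode and $V_t=0$ in checkpoint mode.

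The gradient of $F_\tau(\cdot,v_t)$ is 2-Lipschitz, and

$$
\langle\nabla_t,d_t\rangle=-\tfrac18\|\nabla_t\|^2-2\|d_t\|^2+\tfrac18\|a_t+\theta w_t-\nabla_t\|^2.
$$

Therefore

$$
\mathbf EF_\tau(w_{t+1},v_{t+1})\le\mathbf E\Big[F_\tau(w_t,v_t)-\tfrac18\|\nabla_t\|^2-\|d_t\|^2-U_t\Big]+\tfrac18E_t. \tag{4}
$$

Each difference sampled in the second branch of Step 2 has second moment at most $2\|d_t\|^2+2V_t$. Hence $E_0\le1/S$ and

$$
E_{t+1}\le\frac pS+(1-p)\Big(E_t+\frac2b\mathbf E[\|d_t\|^2+V_t]\Big).
$$

Unrolling gives $\sum_{t<S}E_t\le1+\frac{2(1-p)}{pb}\sum_{t<S}\mathbf E[\|d_t\|^2+V_t]$. We also have $F_\tau(w_0,v_0)-\inf F_\tau\le1+\tau/2\le3/2$. Summing (4) yields

$$
\sum_{t<S}\mathbf E\Big[\tfrac18\|\nabla_t\|^2+\|d_t\|^2+U_t\Big]\le\frac{13}8+\frac{1-p}{4pb}\sum_{t<S}\mathbf E[\|d_t\|^2+V_t]. \tag{5}
$$

The expected number of queries is $O(S+pS^2+bS)$. We consider three cases.

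*Exact weights, $\delta\le\epsilon^2$.* Take $p=b=1$ and $\tau=0$. The last term of (5) vanishes, the gap is zero, and the cost is $O(\epsilon^{-4})$.

*Checkpoint mode, $\delta>\epsilon^2$.* Take $\tau=0$, $p=\epsilon^2/\delta$ and $b=\lceil1/p\rceil$. The terms $\|d_t\|^2$ on the left absorb the last term of (5). The coin is independent of $(w_{t+1},v_t)$, so

$$
\mathbf EU_t=p\,\mathbf E\,\mathrm{Gap}(w_{t+1},v_t)\ge p\,\mathbf E\,\mathrm{Gap}(w_{t+1},v_{t+1}).
$$

The initial gap is zero, so the output has expected gap at most $2/(pS)\le\delta/80$. Since $\delta\le\epsilon$, the cost is $O(\epsilon^{-2}\delta^{-1})$.

*Memoryless mode, $\delta>\epsilon^2$.* Take $\tau=\delta$, $p=\epsilon/\sqrt\delta$ and $b=\lceil1/(p\delta)\rceil$. Strong convexity in the weights gives $U_t\ge\delta V_t/2$, so the last term of (5) is again absorbed. The weights minimize $F_\tau(w_t,\cdot)$, so their gap is at most $\delta/2$. The cost is $O(\epsilon^{-3}\delta^{-1/2})$.

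In each case, the output has expected squared gradient norm at most $16/S\le\epsilon^2/10$. Abort if the number of queries exceeds ten times the bound on its expectation. By Markov's inequality, the total failure probability is at most $1/10+1/80+1/10<1/3$. ∎

## Proof of Theorem 2

Below, $C$ and $c'$ denote positive constants that depend only on $G$. In Lemma 1, $C$ does not depend on the choice of $c_0$.

**Lemma 1.** *If $c_0$ is small enough, (2) holds and the keys are separated, then the instance is admissible. Moreover, $\|\nabla_xH\|\le1$ everywhere.*

*Proof.* Suppose that $m$ keys satisfy $\langle k_t,\bar x\rangle\ge2K$. Summing them and using $\|\bar x\|\le4\mu$ gives

$$
2Km\le4\mu\sqrt{m+m^2\eta^2/2}.
$$

Since $2K/(4\mu)=\eta$, we get $m\le2/\eta^2$. All other gates vanish together with their derivatives. The choice of $K$ now gives $\|\nabla_xH\|\le1$. The terms $\Lambda(s_t)$ involve disjoint blocks, so

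$$
0\le H\le CT,\qquad\|\nabla H\|\le C\sqrt T,\qquad\|\nabla^2H\|\le C. \tag{6}
$$

Next, write $\gamma_j=\Gamma(s_j)$ and $P_j=\prod_{l<j}\gamma_l$. As a function of $\gamma$, the angle $\beta_i$ is multilinear. Its derivative in $\gamma_j$ is $P_j(\beta_i^{>j}-\alpha_{ji})$, where $\beta_i^{>j}\in[0,\pi]$ is defined like $\beta_i$ using only the stages after $j$. Thus, for $j<t$,

$$
\Big|\frac{\partial\beta_i}{\partial s_j}\Big|\le\pi P_j\Gamma'(s_j),\qquad
\Big|\frac{\partial^2\beta_i}{\partial s_j\partial s_t}\Big|\le\pi P_j\Gamma'(s_j)\Gamma'(s_t)\prod_{j<l<t}\gamma_l. \tag{7}
$$

The function $1-\Gamma$ is nonnegative and has bounded second derivative, so $(\Gamma')^2\le C(1-\Gamma)$. Telescoping gives

$$
\sum_j(1-\gamma_j)P_j\le1,\qquad\sum_{t>j}(1-\gamma_t)\prod_{j<l<t}\gamma_l\le1.
$$

Hence the squares of the derivatives in (7) sum to at most $C$. The diagonal second derivatives are at most $\pi\|\Gamma''\|_\infty$ in absolute value. The gradient and Hessian of $\beta_i$ in $s$ therefore have norm at most $C$. The same holds in $W$, because each $s_t$ depends on its own block and has bounded first and second derivatives.

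Now differentiate (3) in $w=rW$. The clip in $X_i$ has radius $2\mu/r$. For a wheel example, each of $|\ell-\lambda|$, $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ is thus at most

$$
C(AB/r^2+\epsilon\sqrt n)\le Cc_0.
$$

For the anchor, (6) bounds $|\ell-\lambda/2|$, $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ by $CAT$, $CA\sqrt T/r$ and $CA/r^2$. These are at most $Cc_0$, since $AT\le c_0$ and $A/r^2\le c_0$. Also $\theta=A/(2r^2)\le1$.

Choose $c_0$ so that $Cc_0\le\min\{\lambda/4,1/2\}$. Then every loss is positive, satisfies the derivative bounds, and varies by at most $1$. Since $h$ is 1-Lipschitz, $\Phi(0)-\inf\Phi\le1$. ∎

**Lemma 2.** *Assume the hypotheses of Lemma 1 and $\delta\le v_+\lambda/8$. Let $(w,v)$ be $(\epsilon,\delta)$-stationary. If $B=B_0$ or $v$ is memoryless at $w$, then $s_t>3$ for every $t$.*

*Proof.* The gap is the average of the nonnegative quantities $v\ell+G(v)-h(\ell)$. We have $u\lambda+G(u)\ge h(\lambda)$, with equality at $u=v_\pm$. So for $u\in[0,1]$ and real $l$,

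$$
u(\lambda+l)+G(u)-h(\lambda+l)\ge ul-\min\{v_-l,v_+l\}. \tag{8}
$$

The anchor has probability $1/2$ and loss at most $\lambda/2$. By (8), $\delta\ge(v_+-v(\circ))\lambda/4$. Hence $\nu:=2v(\circ)/v_+$ lies in $[1,2/v_+]$.

Put $m_i=\mathbf E_\phi[v(i,\phi)e(\phi)]\in\mathbb R^2$, so that $\|m_i\|\le1$. Holding the $m_i$ fixed, we have $\nabla_wF=\epsilon D$, where

$$
D=W-v(\circ)\nabla_WH+\frac1n\sum_i\nabla_W\langle m_i,Z_i\rangle,\qquad\|D\|\le1. \tag{9}
$$

*Step 1: $x$ is not clipped.* The $x$-block of the last term in (9) has norm at most $\mu$. By Lemma 1, $\|x\|\le\mu+2\le2\mu$. Both clips of $x$ therefore act as the identity, and

$$
\frac1n\sum_i|X_i|\le\mu\|x\|\le2\mu^2. \tag{10}
$$

*Step 2: resistance to rotation is bounded.* We claim that

$$
\frac Bn\sum_i|\langle m_i,e'(\beta_i)\rangle|\le B_0. \tag{11}
$$

This is immediate if $B=B_0$. Suppose that $v$ is memoryless. If $|X_i|\ge B/2$, then $|\langle m_i,e'(\beta_i)\rangle|\le1\le2|X_i|/B$. Otherwise $\|Z_i\|\ge B/2$. Reflection of wheel $i$ across the line through $Z_i$ preserves its losses and label, and hence its weights. So $m_i$ is parallel to $Z_i$. Since $e'(\beta_i)\perp e(\beta_i)$,

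$$
|\langle m_i,e'(\beta_i)\rangle|\le\frac{|\langle Z_i,e'(\beta_i)\rangle|}{\|Z_i\|}\le\frac{2|X_i|}B .
$$

By (10), the left side of (11) is at most $4\mu^2\le B_0$.

*Step 3: no switch is in transition.* Define

$$
f_t=\frac Bn\sum_i\langle m_i,e'(\beta_i)\rangle\frac{\partial\beta_i}{\partial s_t}.
$$

By (7) and (11), $|f_t|\le\pi B_0\Gamma'(s_t)$. The $z_t$-block of $D$ is

$$
z_t-\big[\nu\kappa_t\psi'(s_t)+\nu\Lambda'(s_t)-f_t\big]\nabla_{z_t}s_t .
$$

As $\|\nabla_{z_t}s_t\|\le1$, we obtain $\|z_t\|\le R$. Thus $s_t=\langle u_t,z_t\rangle$ and $\nabla_{z_t}s_t=u_t$. Taking the inner product of this block with $u_t$ gives

$$
s_t\ge\kappa_t\psi'(s_t)+\Lambda'(s_t)-\pi B_0\Gamma'(s_t)-1. \tag{12}
$$

If $s_t\in[2,3]$, the right side is at least $4$, which is impossible.

*Step 4: no switch is off.* Suppose that $t$ is the first index with $s_t<2$. All earlier switches exceed $3$, so $\beta_i=\alpha_{ti}$ and $Z_i=(B\sigma_{ti}+X_i,0)$. The positive and negative parts of $\langle Z_i,e(\phi)\rangle$ both have mean $\|Z_i\|/\pi\ge0.31\|Z_i\|$. Averaging (8) over the wheels and using (10),

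$$
\frac{2\delta}A\ge\frac1n\sum_i\big[\langle m_i,Z_i\rangle+0.31\,\omega\|Z_i\|\big]
\ge B\Big(\frac1n\sum_i\sigma_{ti}m_{i1}+0.31\,\omega\Big)-4\mu^2 .
$$

By (2) and the choice of $B_0$,

$$
\frac1n\sum_i\sigma_{ti}m_{i1}\le(-0.31+0.04+0.02)\,\omega=-\omega/4.
$$

The inner product of the $x$-block of (9) with $k_t$ now gives

$$
\langle k_t,x\rangle\ge\mu\omega/4-2=4K-2\ge3K.
$$

So $\kappa_t=1$. Since $\Gamma'(s_t)=0$, inequality (12) gives $s_t\ge\psi'(s_t)-1$. This first implies $s_t\ge-1$. Then $\psi'(s_t)\ge3$, so $s_t\ge2$, a contradiction. ∎

**Lemma 3.** *Let $q=\lfloor n(\omega/64)^2\rfloor$. An algorithm that makes at most $Tq$ queries outputs a point with $s_T<1$, except with probability at most $2T(Tq+1)e^{-c'n}$ over the secrets and its own randomness.*

*Proof.* Call a point *$t$-safe* if $\langle k_j,\bar x\rangle<2K$ and $s_j<1$ for all $j\ge t$. Define $\ell^{(t)}$ by replacing $\kappa_j$, $\Gamma(s_j)$ and $\Lambda(s_j)$ with zero for all $j\ge t$. Near a $t$-safe point, $\ell^{(t)}=\ell$. Beyond the secrets of earlier stages, $\ell^{(t)}(\cdot;i,\phi)$ depends only on the sign $\sigma_{ti}$. The anchor loss $\ell^{(t)}(\cdot;\circ)$ depends only on earlier stages.

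Fix the algorithm's randomness, and split its queries into $T$ consecutive groups of at most $q$. Simulate a run in which group $t$ is answered using $\ell^{(t)}$. Count the output as one more point in group $T$.

In this run, a point in group $t$ is determined by the secrets of earlier stages and at most $q$ adaptively revealed signs of $k_t$. Conditional on this information, all remaining signs of $k_j$ and $u_j$ for $j\ge t$ are independent and uniform. The revealed signs contribute at most $4\mu\sqrt{q/n}\le K$ to $\langle k_t,\bar x\rangle$. Hoeffding's inequality gives, for each $j\ge t$,

$$
\Pr[\langle k_j,\bar x\rangle\ge2K]\le e^{-nK^2/(32\mu^2)},\qquad\Pr[s_j\ge1]\le e^{-n/(8R^2)} .
$$

By a union bound, every point is safe for its group, except with the stated probability. On that event, induction on the queries shows that the simulated and real runs coincide. ∎

**Choice of scales.** For the two parts of the theorem, take

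$$
\text{(a)}\quad B=B_0,\quad r=\max\Big\{\frac\delta\epsilon,\frac{2B_0\epsilon}{c_0}\Big\};\qquad\quad
\text{(b)}\quad B=\frac{B_0\sqrt{\bar\delta}}\epsilon,\quad r=\frac{2B_0\sqrt{\bar\delta}}{c_0}.
$$

In case (a), $2B_0\delta\le AB\le c_0r^2$. In case (b), $B\ge B_0$ and $AB=c_0r^2=4B_0^2\bar\delta/c_0$. So (2) holds in both cases. For small $\epsilon$, we also have $r\le1$ and $\delta\le v_+\lambda/8$.

Since $n\asymp\epsilon^{-2}$ and $T=O(\epsilon^{-2})$, the error probability in Lemma 3 tends to zero. So does the probability that the keys are not separated, which is at most $T^2e^{-n\eta^4/8}$ by Hoeffding's inequality.

Hence, for any algorithm with at most $Tq$ queries, there is a choice of secrets with separated keys on which the output has $s_T<1$ with probability at least $2/3$. This instance is admissible by Lemma 1. By Lemma 2, no permitted weights make such an output stationary. Finally,

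$$
Tq\ge c'\epsilon^{-3}/r,
$$

which is $\Omega(\epsilon^{-2}\bar\delta^{-1})$ in case (a) and $\Omega(\epsilon^{-3}\bar\delta^{-1/2})$ in case (b). ∎

## Proof of Corollary 3

Replace each wheel by $N$ equally spaced angles, with $N\ge300$ even, and include $nN$ copies of the anchor. The training set has $2nN$ examples. Lemmas 1 and 3 are unaffected. Lemma 2 uses the distribution of $\phi$ only in Steps 2 and 4. For both, recall that the average of a function over these angles differs from its circular mean by at most its total variation divided by $N$.

In Step 4, the positive and negative parts have equal averages because $N$ is even. Each average is at least $(1/\pi-2/N)\|Z_i\|\ge0.31\|Z_i\|$, as required. With $N=300$, this proves the first claim.

For the second claim, also require $N\ge(2M+4)B$. Suppose that $Z_i\ne0$ has direction $e(\phi_0)$. The function

$$
\phi\mapsto g\big(\lambda+A\|Z_i\|\cos(\phi-\phi_0),\,i\big)\sin(\phi-\phi_0)
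$$

has circular mean zero and total variation at most $2M+4$. So the component of $m_i$ perpendicular to $Z_i$ has norm at most $1/B$. The left side of (11) is then at most $4\mu^2+1\le B_0$, and the rest of the proof is unchanged. The size bound follows from $B=O(\sqrt{\bar\delta}/\epsilon)$. ∎

## Proof of Corollary 4

If $G$ has a jump, apply Theorems 1 and 2 with $\delta=0$.

Otherwise $g_0$, which is the right derivative of $h$, is continuous on $[0,\infty)$. It is monotone and bounded, so it is uniformly continuous. When an example's loss moves from $l$ to $l'$, updating its weight gains

$$
h(l)+g_0(l)(l'-l)-h(l')=\int_l^{l'}\big(g_0(l)-g_0(u)\big)\,du .
$$

Fix $\gamma\in(0,1)$. If $|g_0(l)-g_0(l')|\ge\gamma$, the integrand has magnitude at least $\gamma/2$ on an interval of fixed length next to $l'$. The gain is then at least some $c_\gamma>0$. In memoryless mode with $\tau=0$, we therefore have $V_t\le\gamma^2+U_t/c_\gamma$.

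Run this mode with $p=\gamma$ and $b=\lceil\gamma S\rceil$. The coefficient of the last sum in (5) is at most $1/(4\gamma^2S)$. The terms $\gamma^2$ contribute at most $1/4$ in total, and the remaining terms are absorbed on the left once $\epsilon$ is small. The output again has expected squared gradient norm at most $16/S$, and its gap is zero.

As in Theorem 1, $O(S+\gamma S^2)$ queries suffice, with an absolute constant. Hence $\limsup_{\epsilon\to0}\epsilon^4Q(\epsilon)=O(\gamma)$ for every $\gamma\in(0,1)$, which proves $Q(\epsilon)=o(\epsilon^{-4})$. ∎
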